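# All-or-Nothing Forgetting: Optimal Conservation Schedules for Federated Learning with Quadratic Collection Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the staleness-aware mechanism FedStream, every client keeps the same random fraction of its buffer in every round. We ask whether this conservation rate should be constant when the server must hold FedStream's volume-plus-staleness error term below a target. When quadratic collection cost is the only cost, we find the optimum over all random-discard schedules: clients keep everything and take turns emptying their buffers, which is exactly optimal if they split into balanced groups and nearly optimal if none is dominant. In the limit of large tolerated staleness, the optimum costs 39.1% of the best constant rate, while varying the rate only across clients or only across rounds saves nothing. For periodic schedules with a flat price per stored sample, the corresponding sharp constant is 27/64. For an even number of identical clients with quadratic training costs, a constant rate is beaten when training costs at most three times as much as collection, and the best constant rate is optimal when training dominates and buffers are long-lived.

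## 1. Introduction

Devices in a federated learning system often train on streams whose samples lose value with age. A server that wants an accurate model must pay for new samples and also arrange for old ones to leave.

FedStream (Anonymous, 2025) handles both tasks with two numbers. Clients share a payment $R$ in proportion to their buffer sizes, and in each round they keep a random fraction $\theta$ of their buffers. Its error bound depends on the pooled data volume and on the pooled Degree of Staleness (DoS), the mean age of the stored samples. The server optimizes $R$ and $\theta$, but $\theta$ is always a single constant.

This restriction looks harmless, since the environment is stationary and convex costs reward steady collection. We ask: **can the server obtain the same error term for less by scheduling the conservation rate, if discarding remains blind to the age of each sample?**

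There are three difficulties. First, rates enter the buffer dynamics through long products, so the design problem is not convex. Second, a deep discard removes volume that the server needs in that very round. Third, clients anticipate discards and adjust their collection.

To handle them, we represent random discarding as an average over all-or-nothing schedules, and we spread the discards over the clients. For flat prices, where this averaging is not enough, we prove a sharp cubic inequality between remaining lifetime and age.

Our contributions are as follows. The first three assume that collection is the only cost.

- Letting the rate depend only on the client saves nothing. Neither does letting it depend only on the round, once the tolerated staleness is at least 29 rounds (Theorem 5.1).
- We find the optimum when the rate may depend on both. Staggered purges attain it for balanced groups of clients, and a DoS-weighted payment implements it in mean-field equilibrium. As the tolerated staleness grows, the cost falls by a factor tending to $2.55\ldots$ (Theorem 5.2 and Proposition 5.4).
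- With flat prices, no periodic schedule costs less than $27/64$ of the best constant rate. For identical clients, FedStream's own payment rule reaches this constant asymptotically (Theorem 5.5).
- For identical clients with training costs, we give one regime where a constant rate is strictly beaten, also in exact Nash equilibrium, and another where it is optimal (Theorem 5.6).

Section 2 reviews related work, and Sections 3 and 4 set up the model. Section 5 states the results, Section 6 evaluates them numerically, and Section 7 concludes. All proofs are in the Appendix.

## 2. Related Work

### 2.1. Incentive Mechanism

Payments for fresh information have been studied in two settings. (1) *Status updates:* Wang & Duan (2019) set age-dependent prices, and Xiao et al. (2023) use a Stackelberg game for crowdsensing. (2) *Buffered training:* FedStream and DUFL (Liu & Wang, 2025) are the closest works. We take the update rule, DoS, quadratic costs and mean-field approximation from them. Both optimize a single constant conservation rate, which is our baseline.

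### 2.2. Data Staleness Optimization

Hentschel et al. (2018) maintain exponentially time-biased samples for retraining. Zhao & Liang (2026) control admission while keeping each sample for a fixed number of rounds. Dorn et al. (2026) show that client-specific windows help when clients differ in drift and noise. The last two works delete by age and have no strategic clients. Our gain needs neither timestamps nor differences among clients.

Related ideas appear in other fields. Le Roux (2019) rotates accumulators to approximate a window average. Immorlica et al. (2021) study on-off purchasing of data. Staggered clear-cutting is classical in forestry (Mitra & Wan, 1985), and periodic harvesting can beat constant harvesting in age-structured populations (Belyakov & Veliov, 2014). Our potential arguments are dissipation inequalities in the sense of Willems (1972), and our assignment of phases uses the argument behind Koksma's discrepancy inequality. To our knowledge, the optimal schedule for random discarding has not been determined before.

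## 3. Problem Formulation

### 3.1. Federated Learning with Scheduled Discarding

There are $N$ clients with initially empty buffers. In round $t\ge1$, client $k$ keeps a fraction $\theta_k(t)\in[0,1]$ of its buffer and adds $\Delta_k(t)\ge0$ samples of age one. As in FedStream, volumes are real numbers and discarding thins all ages equally. The volume $D_k$ and total age $A_k$ satisfy

$$D_k(t)=\theta_k(t)D_k(t-1)+\Delta_k(t),\qquad A_k(t)=\theta_k(t)A_k(t-1)+D_k(t).\tag{1}$$

The DoS is $S_k=A_k/D_k$. We write $D,A,\Delta$ for sums over clients, and $S=A/D$. The rates form a *schedule*, and a schedule together with the collections is a *plan*. A round with rate zero is a *purge*.

### 3.2. Error Target

Take FedStream's data heterogeneity parameters to be equal across clients. The controllable part of its convergence bound (Theorem 3.10 there) is then a geometrically weighted sum of the terms

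$$e(t)=a_1/D(t)+a_2S(t),$$

with constants $a_1,a_2>0$. We use only the form of this term. In place of FedStream's finite-horizon objective, we require the per-round guarantee $e(t)\le\bar e$. With $\lambda=\bar e/a_2$ and $Q=a_1/a_2$, it reads

$$V(t):=\sum_kV_k(t)\ge Q,\qquad V_k(t):=\lambda D_k(t)-A_k(t).$$

A stored sample of age $j$ is thus worth $\lambda-j$. We call $\lambda$ the *tolerated staleness* and assume $\lambda\ge2$.

**Definition 3.1.** A plan is *admissible* if $\liminf_tV(t)\ge Q$.

## 4. System Model

### 4.1. Cost of a Plan

Let $\alpha_k>0$ and $\beta_k\ge0$ be the collection and training coefficients. The cost of a plan is

$$C=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_k\big(\alpha_k\Delta_k(t)^2+\beta_kD_k(t)^2\big).$$

Put $H=\sum_k1/\alpha_k$. Let $h=\max_k1/(\alpha_kH)$ be the largest share of a single client in $H$.

### 4.2. Utility of Clients

The server announces a periodic schedule and a payment rule. Each client maximizes its long-run average payment minus its cost. An *equilibrium* is a profile of periodic collection sequences from which no client gains by a bounded deviation. Equilibrium volumes refer to the periodic steady state.

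FedStream's rule pays $RD_k(t)/D(t)$. In a *mean-field* equilibrium, clients treat the denominator as given. In an *exact Nash* equilibrium, they account for their effect on it.

A rule is *linear* if each client's payment is linear in its own collections, as it is in the mean-field model. Consider a best response with average payment $P_k$ and cost $C_k$. Scaling it by $u$ gives utility $uP_k-u^2C_k$, which must peak at $u=1$. Hence $P_k=2C_k$, and **under linear rules every cost ratio below is also a payment ratio.**

## 5. Methodology

Sections 5.1–5.3 assume $\beta_k=0$ for all $k$. Section 5.4 restores the training cost.

### 5.1. Varying the Rate in One Direction

Under a constant rate, with $m=1/(1-\theta)$, a steady inflow $\Delta$ gives $S=m$ and $V=\Delta m(\lambda-m)$. The best choice is $m=\lambda/2$ with $\Delta_k\propto1/\alpha_k$, at cost

$$C_0=\frac{16Q^2}{H\lambda^4}.$$

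**Theorem 5.1.** *An admissible plan costs at least $C_0$ in each of the following cases:*

1. *the rates depend on the client but not on the round;*
2. *the rates depend on the round but not on the client, and $\lambda\ge29$.*

See Appendix A.2 for the proof.

### 5.2. Optimal Schedule of the Server

A sample that is stored for exactly $s$ rounds has total worth $v(s)$. Define

$$v(s)=\lambda s-\frac{s(s+1)}2,\qquad M=\max_{L\ge1}\frac1L\sum_{s=1}^Lv(s)_+^2,$$

where $x_+=\max(x,0)$. Let $L^*$ be a maximizer. Since $v(s)>0$ exactly when $s<2\lambda-1$, we have $L^*<2\lambda-1$.

A *staggered purge* of period $L$ divides the clients into groups $1,\dots,L$. Group $i$ has rate $0$ in rounds $t\equiv i\pmod L$ and rate $1$ otherwise. The groups are *balanced* if they have equal sums of $1/\alpha_k$.

**Theorem 5.2.** *Every admissible plan costs at least*

$$C^*=\frac{Q^2}{HM}.$$

*Consider the staggered purge of period $L^*$ in which client $k$ collects $c\,v(s)/\alpha_k$ when its next purge is $s$ rounds away.*

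1. *With balanced groups and $c=Q/(HM)$, it is admissible and costs exactly $C^*$.*
2. *For arbitrary $\alpha_k$ with $h<1/24$, some grouping and some $c$ make it admissible at cost at most $C^*/(1-24h)^2$.*

*As $\lambda\to\infty$,*

$$\frac{L^*}{\lambda}\to\frac{45-\sqrt{105}}{24}=1.448\ldots,\qquad \frac{C^*}{C_0}\to\Big(\frac{48}{5+7\sqrt{105}}\Big)^2=0.391\ldots$$

See Appendix A.3 for the proof.

*Remark 5.3.* Under a constant rate, some samples vanish at once and others stay until they are harmful. Under purges, the lifetime of each batch is known in advance, so clients collect most when that lifetime is most useful. Staggering keeps the pooled buffer steady. The period $L^*$ does not depend on the clients' costs.

**Proposition 5.4.** *Suppose the $L^*$ groups are balanced. Pay the clients $R=2C^*$ in shares proportional to $D_k(t)(\lambda-S_k(t))$. Then the plan of Theorem 5.2(1) is a mean-field equilibrium, and no client gains by also changing its own rates. No linear rule has an admissible equilibrium with a smaller payment.*

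The proof is also in Appendix A.3. The server can compute these shares from (1) without timestamps. A buffer whose DoS exceeds $\lambda$ receives a negative share.

### 5.3. Optimal Schedule under Flat Prices

A *flat price* pays client $k$ the amount $p_kD_k(t)$, where $p_k\ge0$ is constant in time. In the mean-field model, FedStream's rule is a flat price whenever the pooled volume is constant.

**Theorem 5.5.** *Consider any periodic schedule in which every client has some rate below one. Under flat prices, every admissible equilibrium costs at least $\frac{27}{64}C_0$.*

*Conversely, let the clients be identical and let $L=\lceil4\lambda/3\rceil$ divide $N$. For a suitable $R$, the balanced staggered purge of period $L$ has an admissible mean-field equilibrium under FedStream's rule that costs $\big(\frac{27}{64}+O(1/\lambda)\big)C_0$.*

See Appendix A.4 for the proof. Since $27/64=0.421\ldots$, most of the saving needs no change to the payment rule.

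### 5.4. Effect of Training Cost

Let the clients be identical, with coefficients $\alpha$ and $\beta$. For a constant rate $\theta\in(0,1)$, put $m=1/(1-\theta)$ and $\rho=\beta m^2/\alpha$. Then $\rho$ is the steady-state ratio of training cost to collection cost.

The cost of meeting the target is proportional to $(\alpha/m^2+\beta)/(\lambda-m)^2$. Differentiation shows that it is minimized when $\lambda=(2+\rho)m$.

**Theorem 5.6.**

1. *Suppose $N$ is even and $(3\theta-1)\rho<5\theta+1$, which holds whenever $\rho\le3$. Fix $R>0$ and use FedStream's rule. There are two rates such that, if two halves of the clients alternate between them in opposite phase, some mean-field equilibrium has the same pooled volume as the stationary equilibrium for $\theta$ and a strictly smaller pooled DoS. The same holds for exact Nash equilibria, with $\rho$ replaced by $(N\rho+1)/(N-1)$ in the condition.*
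2. *Suppose $\lambda=(2+\rho)m$, $m\ge114$ and $\rho\ge640$. Then no admissible plan is cheaper than steady collection at the constant rate $\theta$.*

See Appendix A.5 for the proof. The constants in part 2 are not optimized.

*Remark 5.7.* FedStream's experiments use $N=10$ and report $\theta=0.51$. For identical clients at these values, the exact Nash condition holds whenever $\beta\le1.4\alpha$.

## 6. Numerical Evaluation

Table 1 evaluates our formulas for balanced groups and $\beta_k=0$. No models were trained. The flat-price column uses (5) in the Appendix.

The last column is a reference outside our model. It assumes that clients can delete by age and keep each sample for the best fixed number of rounds, which gives the ratio $\lambda^4/(16\max_sv(s)^2)$. Deleting by age, where available, remains cheaper than any random-discard schedule at these values.

*Table 1. Cost relative to the best constant rate. Purge periods are in parentheses.*

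| $\lambda$ | Best constant $\theta$ | Purges, flat price | Purges, optimal | Oldest-first |
|---|---|---|---|---|
| 4 | 0.500 | 0.635 (4) | 0.604 (4) | 0.444 |
| 10 | 0.800 | 0.497 (12) | 0.463 (13) | 0.309 |
| 30 | 0.933 | 0.445 (39) | 0.414 (42) | 0.268 |
| $\to\infty$ | $\to1$ | 0.422 | 0.391 | 0.250 |

## 7. Conclusion

When collection is the only cost and clients form balanced groups, the optimal conservation schedule uses only the rates zero and one. For large tolerated staleness, the saving requires variation across both clients and rounds, and it can disappear when training costs dominate. These results concern FedStream's error term rather than measured test loss. The optimal schedule for intermediate training costs remains open.

## A. Proofs of Theoretical Results

### A.1. Random Discarding as an Average of Purges

Fix a client $k$ and a horizon $T$. Mark each round $i\le T$ independently with probability $1-\theta_k(i)$, and also mark round $T+1$. Let $s(t)$ be the least $j\ge1$ such that $t+j$ is marked. Put $w_k(t)=\mathbb E\,v(s(t))$.

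**Lemma A.1.** *We have $\sum_{t\le T}V_k(t)=\sum_{t\le T}\Delta_k(t)w_k(t)$ and $\sum_{t\le T}w_k(t)_+^2\le TM$.*

*Proof.* For $t+j-1\le T$, the fraction of the batch $\Delta_k(t)$ that reaches age $j$ is

$$\prod_{i=t+1}^{t+j-1}\theta_k(i)=\Pr[s(t)\ge j].$$

Each such sample contributes $\lambda-j$. Summing over $j$ and $t$ gives the identity.

The marks cut $\{1,\dots,T\}$ into blocks. On a block of length $L$, the values of $s(t)$ are $L,\dots,1$, so the block contributes at most $LM$ to $\sum_tv(s(t))_+^2$. Jensen's inequality for the convex function $x\mapsto x_+^2$ gives the bound. ∎

By the Cauchy–Schwarz inequality, every admissible plan therefore satisfies

$$Q^2\le C\cdot\limsup_{T\to\infty}\sum_k\frac1{\alpha_kT}\sum_{t\le T}w_k(t)_+^2.\tag{2}$$

### A.2. Proof of Theorem 5.1

*Part 1.* For a constant rate $\theta_k$, the value $w_k(t)$ depends only on $T-t$. As $T-t\to\infty$, it tends to $m(\lambda-m)\le\lambda^2/4$ with $m=1/(1-\theta_k)$, or to $-\infty$ if $\theta_k=1$. The limit superior in (2) is thus at most $H\lambda^4/16$.

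*Part 2.* With common rates, the pooled buffer obeys (1). Hence

$$S(t)=1+\big(1-\Delta(t)/D(t)\big)S(t-1).\tag{3}$$

Fix $0<Q'<Q$. For all large $t$, we have $1\le S(t)<\lambda$ and $D(t)\ge Q'/(\lambda-S(t))$. Put $d=S(t-1)-S(t)$, so that $d\ge-1$ and $|d|<\lambda$. By (3) and the AM–GM inequality,

$$\Delta(t)\ge\frac{Q'(1+d)}{S(t-1)(\lambda-S(t))}\ge\frac{4Q'(1+d)}{(\lambda+d)^2}.$$

Let $z=d/\lambda$ and $\gamma=2\lambda-4$. Expanding gives

$$(1+\lambda z)^2-(1+z)^4(1+\gamma z)=z^2\big[\lambda^2-(6+4\gamma)-(4+6\gamma)z-(1+4\gamma)z^2-\gamma z^3\big].$$

For $|z|\le1$, the bracket is at least $\lambda^2-11-15\gamma=\lambda^2-30\lambda+49$, which is positive for $\lambda\ge29$. Therefore

$$\sum_k\alpha_k\Delta_k(t)^2\ge\frac{\Delta(t)^2}H\ge\frac{16Q'^2}{H\lambda^4}\Big(1+\frac\gamma\lambda\big(S(t-1)-S(t)\big)\Big).$$

The last term telescopes, and $S$ is bounded. Average over $t$ and let $Q'\to Q$. ∎

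### A.3. Proofs of Theorem 5.2 and Proposition 5.4

*Lower bound.* Lemma A.1 and (2) give $C\ge C^*$. In particular $C_0\ge C^*$, so $\sqrt M\ge\lambda^2/4$.

*Balanced groups.* Write $L=L^*$. Consider one cycle with the positive inflows $v(L),\dots,v(1)$. Let $d_j$ and $a_j$ be the volume and total age in its $j$th round. Both increase with $j$, and

$$\frac1L\sum_{j=1}^L(\lambda d_j-a_j)=\frac1L\sum_{s=1}^Lv(s)^2=M.$$

The plan costs $c^2HM$. From round $L$ on, the groups occupy all $L$ positions of the cycle. Balanced groups therefore give $V(t)=cHM$, which proves part 1.

*General groups.* Put $x_k=H^{-1}\sum_{i\le k}1/\alpha_i$, and assign client $k$ to group $\lceil Lx_k\rceil$. The share of $H$ held by groups $1,\dots,i$ lies in $(i/L-h,\,i/L]$. So any cyclic interval of $r$ groups holds a share within $h$ of $r/L$.

In any round, the groups at cycle position $j$ or later form a cyclic interval of length $L-j+1$. Write $d_j$ and $a_j$ as sums of their nonnegative increments. It follows that, for $t\ge L$, the quantities $D(t)/(cH)$ and $A(t)/(cH)$ differ from their cycle averages by at most $hd_L$ and $ha_L$.

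We have $d_L\le L\sqrt M$ by Cauchy–Schwarz, $a_L\le Ld_L$, and $L<2\lambda$. Hence

$$\lambda d_L+a_L\le6\lambda^2\sqrt M\le24M.$$

Thus $V(t)\ge cHM(1-24h)$. Choosing $c$ to make the right side equal to $Q$ proves part 2.

*Limits.* Put $L=x\lambda$. Uniformly for $0<x\le2$, the average defining $M$, divided by $\lambda^4$, tends to

$$\frac1x\int_0^x\Big(u-\frac{u^2}2\Big)^2du=\frac{x^2}3-\frac{x^3}4+\frac{x^4}{20}.$$

Its unique maximizer on $(0,2]$ is the smaller root of $12x^2-45x+40=0$. At this point the average equals the integrand, which is $\big((5+7\sqrt{105})/192\big)^2$. Since $C^*/C_0=\lambda^4/(16M)$, both limits follow. ∎

*Proof of Proposition 5.4.* The mean-field denominator is $Q$, so client $k$ receives $RV_k(t)/Q=2cV_k(t)$. For any rates and collections, Lemma A.1 bounds its utility over $T$ rounds by

$$\sum_{t\le T}\big(2c\Delta_k(t)w_k(t)-\alpha_k\Delta_k(t)^2\big)\le Tc^2M/\alpha_k.$$

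The prescribed plan attains this average and produces $V(t)=Q$. Any linear rule pays $2C\ge2C^*$ by Section 4.2. ∎

### A.4. Proof of Theorem 5.5

Write $\langle\cdot\rangle$ for the average over a period, and put $K=3\sqrt3/8$.

**Lemma A.2.** *Let $(x,y)$ be a periodic path in the region $x\ge0$, $y\ge x^2/2$. Suppose that $x'=1$ and $y'=x$, except at finitely many jumps per period. Suppose also that each jump multiplies $(x,y)$ by a number in $[0,1]$. Then $\langle xy\rangle\ge K\langle x^2\rangle^{3/2}$.*

*Proof.* Scaling time and $x$ by $u$, and $y$ by $u^2$, preserves the hypotheses and the claim. So assume $\langle x^2\rangle=1/3$. It suffices to show that $\langle f\rangle\ge0$, where $f=xy-\frac9{16}x^2+\frac1{16}$.

Put $B=y-x^2/2\ge0$, which is constant between jumps. Put

$$P(x)=\frac{x(1-x)^2(1+2x)}{16}\ge0.$$

Then $P'(x)=(x-1)(8x^2-x-1)/16$ and $f=P'(x)+Bx$. Define

$$U_\ell=P(x)-P(\ell)-\tfrac12B(\ell^2-x^2),\qquad W=\max_{\ell\ge x}U_\ell.$$

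The function $W$ is continuous and nonnegative. It equals $P(x)+Bx^2/2$ minus a minimum over $\ell\ge x$, and that minimum does not decrease as $x$ grows with $B$ fixed. So between jumps, $W$ increases by at most $\int f$. By periodicity, it remains to show that jumps do not increase $W$.

At a point where $W>0$, a maximizer satisfies $\ell>x$ and $P'(\ell)+B\ell=0$. Thus $P'(\ell)\le0$, which forces $\ell\le1$. Let $E=x\partial_x+y\partial_y$ be the radial derivative. Using $EB=B-x^2/2$ and $xP'(x)-P(x)=\frac38(x^4-x^3)$, we get

$$EU_\ell-U_\ell=P(\ell)+x^2\Big[B+\frac{\ell^2}4-\frac{3x}8+\frac{x^2}8\Big].$$

For fixed $B$ and $\ell$, the bracket decreases in $x$ on $[0,1]$. So it is at least

$$B+\tfrac38(\ell^2-\ell)=-P(\ell)/\ell^2.$$

Hence $EU_\ell\ge U_\ell+P(\ell)(1-x^2/\ell^2)>0$.

Near this point $W\ge U_\ell$, with equality at the point itself. So the lower right Dini derivative of $W$ in the outward radial direction is nonnegative. The same is trivially true where $W=0$. By continuity, $W(\theta x,\theta y)$ is nondecreasing in $\theta\in[0,1]$, as required. ∎

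Now fix a client, and mark rounds as in Appendix A.1 but with no horizon. The variables $s(t)$ have geometric tails. Put

$$m_t=\mathbb E\,s(t),\qquad n_t=\mathbb E\,\frac{s(t)(s(t)+1)}2,\qquad\mu=\langle m^2\rangle\ge1.$$

We claim that

$$\langle mn\rangle\ge K\mu^{3/2}.\tag{4}$$

For $u\in[0,1]$, set $x=\mathbb E[s(t)-u]$ and $y=\mathbb E[(s(t)-u)^2]/2$. The value of $(x,y)$ in round $t$ at $u=1$ is $\theta(t+1)$ times its value in round $t+1$ at $u=0$. With time reversed, this path satisfies the hypotheses of Lemma A.2. Direct integration gives

$$\int_0^1x^2\,du=m^2-m+\frac13,$$

$$\int_0^1xy\,du=mn-m^2-\frac n2+\frac{3m}4-\frac18\le mn-m^2+\frac18,$$

where the inequality uses $n\ge m(m+1)/2$. Lemma A.2 now yields

$$\langle mn\rangle\ge K\big(\mu-\langle m\rangle+\tfrac13\big)^{3/2}+\mu-\tfrac18.$$

By convexity of $z\mapsto z^{3/2}$, together with $3K/2<1$ and $1\le\langle m\rangle\le\sqrt\mu$, the right side is at least

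$$K\mu^{3/2}-\sqrt\mu\big(\sqrt\mu-\tfrac13\big)+\mu-\tfrac18\ge K\mu^{3/2}.$$

This proves (4).

*Lower bound.* A unit collected in round $t$ earns $p_km_t$. The periodic best response is therefore $\Delta_k(t)=p_km_t/(2\alpha_k)$, at cost $C_k=p_k^2\mu/(4\alpha_k)$. The same unit has total worth $\lambda m_t-n_t$. By (4),

$$\langle V_k\rangle\le\frac{p_k}{2\alpha_k}\big(\lambda\mu-K\mu^{3/2}\big)=\sqrt{\frac{C_k}{\alpha_k}}\,\big(\lambda\sqrt\mu-K\mu\big)\le\sqrt{\frac{C_k}{\alpha_k}}\,\frac{\lambda^2}{4K}.$$

Summing over $k$ and applying Cauchy–Schwarz gives $Q\le\sqrt{HC}\,\lambda^2/(4K)$. That is, $C\ge K^2C_0=\frac{27}{64}C_0$.

*Attainment.* Under a balanced staggered purge with a common price $p$, client $k$ collects $ps/(2\alpha_k)$ when its next purge is $s$ rounds away. The pooled volume $D$ is constant, so this is a mean-field equilibrium for $R=pD$. Choosing $p$ to make $V=Q$ gives

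$$\frac C{C_0}=\frac{\lambda^4}{16}\cdot\frac{L\sum_{s\le L}s^2}{\big(\sum_{s\le L}s\,v(s)\big)^2}.\tag{5}$$

For $L=4\lambda/3+O(1)$, this equals $\frac{27}{64}+O(1/\lambda)$. ∎

### A.5. Proof of Theorem 5.6

*Part 1.* Suppose the pooled volume is a constant $D$. Client $k$'s marginal revenue is $R/D$ in the mean-field model and $R(D-D_k)/D^2$ in the exact game. Its utility is concave in its collections in both cases. A positive periodic sequence is therefore a best response if it satisfies the first-order condition

$$\Delta_k(t)=g-bD_k(t)+\theta_k(t+1)\Delta_k(t+1).\tag{6}$$

Here $g=R/(2\alpha D)$. In the mean-field model $b=\beta/\alpha$, and in the exact game $b=\beta/\alpha+R/(2\alpha D^2)$.

At the constant rate $\theta$, condition (6) gives $gN/D=(1-\theta)^2+b$. This determines $D$. It also shows that $b/(1-\theta)^2$ equals $\rho$ in the mean-field model and $(N\rho+1)/(N-1)$ in the exact game. Keep these values of $D$, $g$ and $b$ fixed.

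Now alternate the rates $\theta_1=\vartheta-\epsilon$ and $\theta_2=\vartheta+\epsilon$. Let $D_1,D_2$ be one client's volumes in rounds with these rates. By (1) and (6),

$$(1+b+\theta_2^2)D_1-2\vartheta D_2=g=(1+b+\theta_1^2)D_2-2\vartheta D_1.$$

Put $\eta=\epsilon^2$, $Z=(1+\vartheta)^2+b+\eta$ and $\bar D=(D_1+D_2)/2$. Subtracting and adding the two equations gives

$$D_2-D_1=\frac{4\vartheta\epsilon\bar D}Z,\qquad\frac g{\bar D}=(1-\vartheta)^2+b+\eta\Big(1-\frac{4\vartheta^2}Z\Big).$$

By the implicit function theorem, we can choose $\vartheta(\eta)$ with $\vartheta(0)=\theta$ so that $\bar D=D/N$. At $\eta=0$, its derivative is $(1-4\theta^2/Z)/(2(1-\theta))$.

With the two halves in opposite phase, the pooled volume is $D$ in every round. For small $\eta$, the rates lie in $(0,1)$ and the collections are positive. So this is an equilibrium.

Solving $A_1=D_1+\theta_1A_2$ and $A_2=D_2+\theta_2A_1$ gives the pooled DoS

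$$S=\frac{A_1+A_2}{2\bar D}=\frac{1+\vartheta-2\vartheta\eta/Z}{1-\vartheta^2+\eta}.$$

At $\eta=0$,

$$\frac{d\log S}{d\eta}=\frac{1-4\theta^2/Z}{2(1-\theta)^2}-\frac{2\theta}{(1+\theta)Z}-\frac1{1-\theta^2}=\frac{(3\theta-1)b-(5\theta+1)(1-\theta)^2}{2(1-\theta)^2(1+\theta)Z}.$$

This is negative under the stated conditions.

*Part 2.* In the constant plan, each client holds $D^0=Q/(Nm(1+\rho))$. For one client in any plan, put

$$X=\frac{D_k(t)}{D^0},\qquad x=X-1,\qquad\delta=\frac{m\Delta_k(t)}{D^0},\qquad s=\frac{S_k(t)}m,$$

with $s=1/m$ if the buffer is empty. In units of $\alpha(D^0/m)^2$, the client's cost is $\delta^2+\rho X^2$, against $1+\rho$ in the constant plan. Also, $(1+\rho)NV_k/Q=X(2+\rho-s)$. Define

$$\Lambda=\delta^2+\rho X^2-(1+\rho)-2\big[X(2+\rho-s)-(1+\rho)\big]=\delta^2+\rho x^2+2Xs-4X+1.$$

In an admissible plan, the square brackets summed over clients have nonnegative limit inferior. It therefore suffices to prove $W(t)-W(t-1)\le\Lambda$ for the bounded potential

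$$W=(m-1)\min(1,2X)\,(2-s)_+^2.$$

*Far from the steady state.* Discarding and ageing do not increase $W$. If the new batch is added continuously, $X$ grows by $\delta/m$ in total and $ds/dX=-(s-1/m)/X$. Since $s(2-s)\le1$, we get $dW/dX\le m(8+4)$. Hence $W(t)-W(t-1)\le12\delta$.

On the other hand, $\Lambda\ge\delta^2+\rho x^2-4x-3$. This is at least $12\delta$ in two cases:

- If $\delta\ge13$, then $\delta^2-12\delta\ge13$ and $\rho x^2-4x-3\ge-4$.
- If $|x|\ge1/4$, then $\delta^2-12\delta\ge-36$ and $\rho x^2-4x-3\ge(\rho-16)x^2-3\ge36$.

*The remaining case.* Let $\delta\le13$ and $|x|\le1/4$. The previous normalized volume is at least $X-\delta/m\ge1/2$, so the factor $\min(1,2X)$ equals one in both rounds. If $s\ge2$, then $W(t)=0$ and $\Lambda>0$, and we are done.

Otherwise put $u=\delta/X\le18$. By (3) for this client, the previous value of $s$ is $s+(su-1)/(m-u)$. Convexity of $(2-s)_+^2$ gives

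$$W(t)-W(t-1)\le2(2-s)(su-1)+\frac{2(2-s)(su-1)(u-1)}{m-u}.\tag{7}$$

Put $y=s-1$, $q=1-y^2$, $z=\delta-q/X$ and $r=(x^2+y^2+z^2)^{1/2}$. Using $X^{-2}\le1-2x+5x^2$ and $y^2\le1-q^2\le2y^2\le2|y|$, we obtain

$$\begin{aligned}\Lambda-2(2-s)(su-1)&=z^2+1-q^2/X^2+\rho x^2-2(1-y)x\\&\ge z^2+y^2-6|xy|+(\rho-5)x^2\ \ge\ r^2/2.\end{aligned}$$

Finally, $u-1=z/X-y^2/X^2+(X^{-2}-1)$, so

$$|u-1|\le\tfrac43|z|+\tfrac{16}9|y|+\tfrac{28}9|x|\le4r.$$

It follows that $(2-s)|su-1|\le q|u-1|+2|y|\le6r$. The last term of (7) is thus at most $48r^2/(m-18)$, which is at most $r^2/2$ for $m\ge114$. Hence $W(t)-W(t-1)\le\Lambda$. ∎
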